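# Cycle nerves and undecidability for fixed points of neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nerve theorems of Egas Santander et al. constrain the fixed points of a combinatorial threshold-linear network by means of a smaller graph, the nerve of a directional cover. We ask how far these constraints can be sharpened. For acyclic nerves they extend to an exact local description. For cycle nerves we show that there is a computational obstruction, even when every component is a clique. For each legal choice of parameters, we construct rings of cliques whose fixed point supports spell out the runs of any given nondeterministic two-stack machine. As a result, it is undecidable whether a given directional graph on two cliques, repeated along the edges of an $n$-cycle, has a unique fixed point for every $n$. For fixed rational parameters and cliques of a sufficiently large constant size, it is NP-complete to decide whether a given neuron belongs to some fixed point support, and PPAD-complete to find even one support. Our graphs depend on the parameters and use back edges between adjacent cliques.

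## 1. Introduction

A combinatorial threshold-linear network (CTLN) [11] assigns to a simple directed graph $G$ the equations

$$\frac{dx_v}{dt}=-x_v+\Big[\sum_u W_{vu}x_u+\theta\Big]_+,\qquad 
W_{vu}=\begin{cases}0&u=v,\\-1+\varepsilon&u\to v,\\-1-\delta&\text{otherwise.}\end{cases}\tag{1}$$

The parameters are *legal* if $\theta,\delta>0$ and $0<\varepsilon<\delta/(1+\delta)$. We write $\operatorname{FP}(G)$ for the set of supports of fixed points.

Egas Santander, Ebli, Patania, Sanderson, Burtscher, Morrison and Curto [6] introduced a method of dimension reduction for these networks. The neurons are partitioned into components so that any two adjacent components form a *directional graph*. Collapsing the components gives the *nerve* $\mathcal N$ and a quotient map $\pi$. If $\mathcal N$ is a directed acyclic graph (DAG) or a cycle, then

$$\sigma\in\operatorname{FP}(G)\ \Rightarrow\ \pi(\sigma)\in\operatorname{FP}(\mathcal N).$$

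The cycle case comes from work of Parmelee, Londono Alvarez, Curto and Morrison [12].

For a DAG nerve, each nonempty intersection of $\sigma$ with a component is also a fixed point support of that component. For a cycle nerve, this is proved under the extra hypothesis that the partition is simply-added, and the supports are known exactly for cyclic unions [4]. In general, the cycle nerve theorem says that each component contains an active neuron. Is there a better theorem that tells us which neurons can be active, or when the fixed point is unique?

The most favorable case is a *ring of cliques*, obtained by closing up a chain like the one in [6, Figure 3]. The nerve has one fixed point, and so does each component. If the partition is simply-added, the only support is the whole graph. If we cut the ring between two cliques, it has exactly one fixed point, whatever the pattern of edges (Proposition 2.4).

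Our main result is that rings of cliques are nevertheless computationally universal. For any legal parameters and any two-stack machine, there are rings whose fixed points, apart from a single trivial one, record precisely the closed runs of the machine (Theorem 4.2). A version of the construction uses the same directional graph along every edge of the nerve. No algorithm can then tell from that graph whether the fixed point is unique for all ring lengths (Theorem 4.3). For rational parameters and large constant clique size, we also determine the complexity of three basic fixed point problems (Theorem 5.1). All three take polynomial time for DAG nerves with bounded components. For cycle nerves, two are NP-complete and the third is PPAD-complete.

We know of no earlier published lower bounds of this kind for CTLNs with a prescribed nerve. Recent counterexamples for CTLNs, such as [9], concern stability. The closest results come from two other areas.

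- Saturated linear networks with freely chosen weights simulate Turing machines [13], and their stability is undecidable [2]. So is the existence of periodic configurations of counter machines [3]. We borrow the stack encoding of Siegelmann and Sontag [13].
- In games, detecting a second equilibrium is NP-hard [10]. Finding one equilibrium is PPAD-hard for sparse win-lose games [1], for graphical games of bounded pathwidth [7], and for polymatrix games on paths [5]. Our PPAD reduction starts from the constant-width circuits of Deligkas, Fearnley and Savani [5], and follows their idea of laying the levels of a circuit along the graph.

These constructions do not apply directly to a ring of cliques. It has only two synaptic weights, and its neurons have no individual thresholds. The effective threshold in each clique is set by the activity of the network, so it must be controlled at *every* fixed point, including unintended ones. The cycle nerve theorem itself is a key step in gaining this control.

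Section 2 gives background and treats DAG nerves. Section 3 realizes circuits in rings of cliques. Section 4 states and proves the universality theorems, and Section 5 gives the applications to complexity.

## 2. Preliminaries

Throughout, we fix legal parameters and put $g=1+\delta/\varepsilon$. Note that $g>2$. All norms are sup norms. Our algorithms may use finitely many fixed integers that depend on $g$.

### 2.1 Directional covers and nerves

A vertex $k$ *dominates* $j\in\sigma$ with respect to $\sigma$ if three conditions hold: $j\to k$; every $i\in\sigma\setminus\{j,k\}$ with $i\to j$ has $i\to k$; and $k\not\to j$ in case $k\in\sigma$. This forces $\sigma\notin\operatorname{FP}(G)$ [4].

We use three more facts from [4]. Every CTLN has a fixed point. A fixed point remains one in any induced subgraph containing its support. A clique has exactly one fixed point, and it has full support.

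**Definition 2.1 (directional cover [6]).** A graph is *directional* with direction $\omega\to\tau$ if $\omega,\tau$ partition its vertices into nonempty sets, and every $\sigma$ meeting $\omega$ contains a vertex of $\omega$ that is dominated with respect to $\sigma$.

Suppose $G$ is partitioned into components $\nu_i$, and any two components joined by an edge induce a directional graph $\nu_i\to\nu_j$ or $\nu_j\to\nu_i$. These directions are the edges of the *nerve*. The partition induces a *directional cover* if, whenever $i$ has at least two out-neighbors in the nerve, their components send no edges back to $\nu_i$.

**Theorem 2.2 (nerve theorems [6, 12]).** *Let $G$ have a directional cover with nerve $\mathcal N$, and let $\sigma\in\operatorname{FP}(G)$.*

1. *If $\mathcal N$ is a DAG, then $\pi(\sigma)$ consists of sinks.*
2. *If $\mathcal N$ is a cycle, then $\sigma$ meets every component.*

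### 2.2 The fixed point equations

Write $I_v(x)=x_v+\sum_{u\to v}x_u$.

**Lemma 2.3 (normalization).** *Positive rescaling gives a bijection between the fixed points of (1) and the nonzero solutions of*

$$x_v=g\,[I_v(x)-1]_+\qquad\text{for all }v.\tag{2}$$

*Proof.* Put $S=\sum_vx_v$ and $c=((1+\delta)S-\theta)/(\varepsilon+\delta)$. Then

$$\theta+(Wx)_v-x_v=\varepsilon\big(g(I_v-c)-x_v\big).$$

The equation $x_v=[t]_+$ says that $x_v\ge0$ and $t-x_v\le0$, with equality in at least one. So $x$ is a fixed point exactly when $x_v=g[I_v-c]_+$ for all $v$. A fixed point has an active neuron $v$, and there $gc=gI_v-x_v>0$. Hence $x/c$ solves (2).

Conversely, a nonzero solution $x$ of (2) has $S>1$. The unique multiple $\lambda x$ whose value of $c$ equals $\lambda$ is given by $\lambda=\theta/((1+\delta)S-\varepsilon-\delta)$, which is positive. ∎

From now on, fixed points are nonzero solutions of (2).

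### 2.3 DAG nerves

For comparison with cycles, we record an exact form of the DAG nerve theorem.

**Proposition 2.4 (DAG nerve).** *Let $G$ have a directional cover whose nerve is a DAG with set of sinks $\mathcal T$. A nonempty $\sigma$ belongs to $\operatorname{FP}(G)$ if and only if $\pi(\sigma)\subseteq\mathcal T$ and every nonempty $\sigma\cap\nu_i$ belongs to $\operatorname{FP}(G)$. If all components are cliques, then*

$$\operatorname{FP}(G)=\{\pi^{-1}(S):\emptyset\ne S\subseteq\mathcal T\}.$$

*Proof.* By Theorem 2.2 we need only consider vectors supported on sink components. No two sink components are adjacent. By the last condition of Definition 2.1, any other component receives edges from at most one of them. So each equation in (2) involves at most one sink component. Thus a vector solves (2) exactly when each of its restrictions to a sink component, extended by zero, does.

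Now let the components be cliques and let $i\in\mathcal T$. The only possible support inside $\nu_i$ is $\nu_i$. For each edge $j\to i$, the directional graph on $\nu_j\cup\nu_i$ has a fixed point, which must be that of the clique $\nu_i$. This vector therefore satisfies (2) on every adjacent component, and trivially on the rest. ∎

For rational parameters, membership in $\operatorname{FP}(G)$ can be tested by linear programming. So if the nerve is a DAG and the components have bounded size, a complete description of $\operatorname{FP}(G)$ can be computed in polynomial time.

## 3. Rings of cliques

A *ring of $K$-cliques* is a graph with a directional cover whose components $\nu_i$ are $K$-cliques and whose nerve is the cycle on $\mathbb Z_n$, $n\ge3$.

Suppose that edges join only consecutive cliques. Suppose also that each $\nu_i$ contains a *target* $t_i$, by which we mean a neuron that receives an edge from every neuron of $\nu_{i-1}$ and sends none back. Within $\nu_{i-1}\cup\nu_i$, the target dominates every neuron of $\nu_{i-1}$. So the graph is a ring of cliques, however the other edges between consecutive cliques are chosen.

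**Example 3.1.** Let $\nu_i=\{t_i,b_i\}$, with forward edges $t_{i-1}\to t_i$, $b_{i-1}\to t_i$ and $t_{i-1}\to b_i$. For even $n$, give the rate $g/(3g-1)$ to every $t_i$ and every second $b_i$, and rate zero to the rest. This solves (2). So a support need not be a union of cliques.

We now use this freedom in the edges to realize first integer weights and then circuits.

### 3.1 Layered networks

**Definition 3.2 (layered network).** A *layered network* over $\mathbb Z_n$ has finitely many *units* $a$, with positions $i(a)\in\mathbb Z_n$, and integer weights $w_{ab}$ that vanish unless $i(b)=i(a)\pm1$. A *state with drive* $p\in\mathbb R^n$ is a vector $y$ satisfying

$$y_a=\Big[p_{i(a)}+g\sum_bw_{ab}y_b\Big]_+ .$$

For a positive integer $B$, the network is *$B$-bounded* if it has at most $B$ units per position, all $|w_{ab}|\le B$, and every state with any real drive satisfies $\|y\|\le B\max_i[p_i]_+$. A *family* is a continuous choice of a state $y(p)$ for each $p\in[1,2]^n$.

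**Proposition 3.3 (realizing layered networks).** *Given $B$ and $L$, the following holds for all $K$ above a computable threshold. Every $B$-bounded layered network over $\mathbb Z_n$ gives a ring $G$ of $n$ $K$-cliques, whose edges between $\nu_{i-1}$ and $\nu_i$ depend only on the weights between those positions, such that:*

*(a) The fixed points of $G$ map injectively to pairs $(p,y)$, where $p\in[1,2]^n$ and $y$ is a state with drive $p$. Each $y_a$ is a fixed positive integer multiple of the rate of a neuron assigned to $a$.*

*(b) Every family contains the image of at least one fixed point, and of exactly one if the family is $L$-Lipschitz.*

*Proof.* Add unconnected units so that each position has exactly $B$. The clique $\nu_i$ consists of $M$ *ballast* neurons, a target $t_i$, and $2B$ copies of each unit at position $i$. Thus $K=M+1+2B^2$. Call half the copies of each unit *backward*, and call all other neurons *forward*.

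Start with the following default edges. Each forward neuron of $\nu_i$ sends edges to all of $\nu_{i+1}$, and each backward neuron of $\nu_i$ sends edges to all of $\nu_{i-1}$. Then make two changes.

- Add edges from the backward neurons of $\nu_{i-1}$ to $t_i$. This makes $t_i$ a target.
- For units $a,b$ at adjacent positions, exactly $B$ copies of $b$ send default edges to the copies of $a$. Add or delete edges so that exactly $B+w_{ab}$ copies of $b$ send edges to all copies of $a$, and the rest send none.

The result is a ring of $K$-cliques.

For a vector $x$, let $Z_i$ be the total rate of the forward neurons of $\nu_i$ and the backward neurons of $\nu_{i+1}$. With the default edges, every $v\in\nu_i$ has $I_v=Z_{i-1}+Z_i$. Put

$$h_i=g(Z_{i-1}+Z_i-1).\tag{3}$$

The copies of a unit $a$ have the same $I_v$, so at a fixed point they have a common rate $x_a$. Equations (2) say that the ballast neurons of $\nu_i$ have rate $[h_i]_+$, and that

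$$x_a=\Big[h_{i(a)}+g\sum_bw_{ab}x_b\Big]_+,\qquad x_{t_i}=\Big[h_i+gB\sum_{i(b)=i-1}x_b\Big]_+.\tag{4}$$

Moreover,

$$Z_i=M[h_i]_++Y_i,\qquad\text{where }Y_i=x_{t_i}+B\sum_{i(a)\in\{i,i+1\}}x_a.\tag{5}$$

Below, the constants in $O(\cdot)$ are computable from $B$ and $L$. They do not depend on $n$ or $M$.

(a) Let $x$ be a fixed point and put $H=\max_i[h_i]_+$. If $H>0$, then at a maximizing index $MH\le Z_i\le1+H/g$. So in any case $H\le2/M$.

By (4), the $x_a$ form a state with drive $h$, so $x_a\le BH$. Hence $Y_i=O(1/M)$, and every rate in $\nu_i$ has the form $[h_i+O(1/M)]_+$. By the cycle nerve theorem, some rate in $\nu_i$ is positive. This bounds $h_i$ from below, and so

$$h_i=O(1/M),\qquad Z_{i-1}+Z_i=1+O(1/M).\tag{6}$$

Choose $j$ minimizing $Z_j$. Since $Z_{j+2}\ge Z_j$, equation (3) gives $h_{j+2}\ge h_{j+1}$. By (5), it follows that $Z_{j+2}\ge Z_{j+1}-O(1/M)$. By (6), we have $Z_{j+2}=Z_j+O(1/M)$ and $Z_{j+1}=1-Z_j+O(1/M)$. Therefore $Z_j\ge\frac12-O(1/M)$.

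Minimality of $Z_j$ and (6) now give $Z_i=\frac12+O(1/M)$ for every $i$. Thus $M[h_i]_+=\frac12+O(1/M)$. For large $M$, the drive $p=3Mh$ lies in $[1,2]^n$, and $y_a=3Mx_a$ is a state with this drive. The pair $(p,y)$ determines $x$.

(b) Given $p\in[1,2]^n$, put $h=p/(3M)$ and $x_a=y_a(p)/(3M)$. Give the ballast neurons rate $h_i$, and define the target rates by (4). The resulting vector is a fixed point if and only if (3) holds.

Put $\mu=1/(gM)$ and $(\mathcal SZ)_i=Z_{i-1}+(1-\mu)Z_i$. By (5), condition (3) reads $\mathcal SZ=\mathbf 1-\mu Y$. Since $\|\mathcal SZ\|\ge\mu\|Z\|$ for every $Z$, the operator $\mathcal S$ is invertible and $\|\mu\mathcal S^{-1}\|\le1$. As $p=3(Z-Y)$, condition (3) is equivalent to

$$p=\frac{3}{2-\mu}\mathbf 1-3\big(\mathrm{Id}+\mu\mathcal S^{-1}\big)Y(p).$$

We have $Y(p)=O(1/M)$. So for large $M$ the right side maps $[1,2]^n$ continuously into itself, and Brouwer's theorem gives a solution. If the family is $L$-Lipschitz, the right side is $O(1/M)$-Lipschitz. For large $M$ the solution is then unique. ∎

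### 3.2 Circuits

We first choose a gain. Take an integer $N\ge2g$ so large that

$$\gamma=\frac{16Pg^4}{1+Ng^2}$$

lies in $(1,2^{1/3})$ for two consecutive odd integers $P$. The ratio of these two integers is not a rational power of $2$. So we can fix one of them for which

$$1<\gamma^3<2\qquad\text{and}\qquad\log_2\gamma\notin\mathbb Q.\tag{7}$$

We also fix an integer $\Lambda\ge2g+2$.

**Definition 3.4 (circuit).** A *circuit* over $\mathbb Z_n$ is a disjoint union of *loops*, each a cyclic sequence of *layers*. Every layer has a position in $\mathbb Z_n$, which increases by $4$ from one layer to the next. A layer has *wires* $z_0,z_1,\dots$. Each wire other than $z_0$ is assigned a linear form $\ell$ in the wires of the preceding layer, with coefficients in $\frac1{16}\mathbb Z$.

A choice of *levels* gives each layer two numbers $r\in[1,2]$ and $\lambda\in[g,2g]$. In a *solution* with these levels, $z_0=r$ and the wire with form $\ell$ has the value

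$$\langle\ell\rangle=\min\big(r,\max(-\lambda,\gamma\ell)\big).$$

Brackets always use the levels of the layer in which they are evaluated. The circuit is *$B$-bounded* if it has at most $B$ wires per position and its coefficients have absolute value at most $B$. A *family* is a continuous choice of a solution for each choice of levels.

The network will choose the levels, so our circuits must work for all of them.

**Proposition 3.5 (realizing circuits).** *Given $B$ and $L$, the following holds for all $K$ above a computable threshold. Every $B$-bounded circuit over $\mathbb Z_n$ gives a ring $G$ of $n$ $K$-cliques such that:*

*(a) Each fixed point determines levels and a solution, whose wires are fixed integer combinations of the rates. Each wire $z$ other than $z_0$ has a neuron that is active exactly when $z<r$.*

*(b) Every family contains the levels and solution of at least one fixed point, and of exactly one if the family is $L$-Lipschitz.*

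*Proof.* We build a layered network. Each position gets a *reference* unit with no inputs, so its value is $p_i$ when $p\in[1,2]^n$. Call $s_a=y_a-p_{i(a)}$ the *signal* of a unit $a$. If we accompany each weight $w_{ab}$ by an opposite weight from the reference at the position of $b$, we obtain

$$s_a=\max\Big(-p_{i(a)},\ g\sum_bw_{ab}s_b\Big).$$

A wire with form $\ell$, in a layer at position $i$, gets four units at positions $i,\dots,i+3$. Their signals satisfy

$$\begin{aligned}
s_1&=\max\big(-p_i,\ 16Pg\,\ell(s_4')\big),& s_2&=\max(-p_{i+1},\ -gs_1),\\
s_3&=\max(-p_{i+2},\ gs_2+gNs_4),& s_4&=\max(-p_{i+3},\ -gs_3),
\end{aligned}$$

where $s_4'$ lists the fourth signals of the preceding layer. For the wire $z_0$, omit the first two units and replace $s_2$ by $-p_{i+1}$, using weight $-1$ from a reference.

This network is bounded. Indeed, take any real drive and let $H=\max_i[p_i]_+$. References have value at most $H$. The only positive weight into a second or fourth unit is a weight $1$ from a reference, so these units have value at most $(1+g)H$. First and third units read only units of the kinds just bounded.

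Now let $p\in[1,2]^n$, and define the value of a wire to be $z=-s_2$. Then $|z|\le2g$. After substituting for $s_4$, the right side of the equation for $s_3$ is nonincreasing in $s_3$. So the last two equations have at most one solution. Since $N\ge2g$, the values

$$s_3=-\frac{gz}{1+Ng^2},\qquad s_4=\frac{g^2z}{1+Ng^2}$$

lie in $(-1,1)$ and solve them. The first two equations now become

$$z=\min\big(p_{i+1},\max(-gp_i,\gamma\ell)\big).$$

Thus states with drive $p$ correspond bijectively to solutions with levels $r=p_{i+1}$ and $\lambda=gp_i$. The second unit of a wire has value $r-z$. The state is a Lipschitz function of $p$ and the solution, with a constant computable from $B$. Proposition 3.3 gives both claims. ∎

We will use two properties of wires. First, since $\gamma>1$ and the levels are at least $1$, three consecutive layers satisfy

$$\langle\langle\langle t\rangle\rangle\rangle=\gamma^3t\quad\text{whenever either side lies in }(-1,1).\tag{8}$$

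Second, the *deficit* $\Delta(\ell)=z_0-\langle\ell\rangle$ is a difference of two wires in one layer, so the next layer can read it. It is nonnegative, and

$$\ell\ge2\Rightarrow\Delta(\ell)=0,\qquad \ell\le0\Rightarrow\Delta(\ell)\ge1,\qquad \Delta(\ell)<\tfrac12\Rightarrow\ell>\tfrac14.\tag{9}$$

## 4. Cycle nerves and universality theorems

### 4.1 Two-stack machines

**Definition 4.1 (machine and closed run).** A *machine* has a finite alphabet, finitely many states, two stacks over the symbols $\{1,3\}$, and finitely many instructions. The *start configuration* consists of a fixed state and two empty stacks.

Each instruction carries a letter of the alphabet. It applies in a specified source state when each stack has a specified top ($1$, $3$, or empty). One instruction, the *restart*, returns the machine to the start configuration. The others are *ordinary*: they enter a specified state and, on each stack, push a symbol, pop a symbol known to be present, or do nothing.

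A *closed run* on a word $\alpha_1\cdots\alpha_m$ is a sequence of instructions with these letters that includes a restart and leads from some configuration back to itself.

Several instructions may apply to one configuration. By keeping the two halves of a tape on the two stacks, machines simulate Turing machines, deterministic or not, with linear overhead.

### 4.2 Universality theorems

Both theorems hold for every fixed choice of legal parameters.

**Theorem 4.2 (universality).** *For every machine there are an integer $K$ and, for each letter, a chain of twelve directional graphs on $K$-cliques, with some neurons marked and labeled by instructions. Joining the chains for the letters of a nonempty word $\alpha$ in cyclic order gives a ring $G_\alpha$ of $K$-cliques such that:*

1. *Exactly one fixed point of $G_\alpha$ has no active marked neuron.*
2. *Every other fixed point has exactly one active marked neuron in each chain, and their labels form a closed run on $\alpha$.*
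3. *Every closed run on $\alpha$ occurs in this way.*

Now let $D$ be a directional graph from one $K$-clique to another, both labeled by $\{1,\dots,K\}$. Let $R_n(D)$ be the ring with a copy of $D$ along each edge of the $n$-cycle.

**Theorem 4.3 (undecidability).** *There is an algorithm that converts a Turing machine into such a graph $D$ and a label $v$, with the following properties.*

1. *If the Turing machine does not halt on empty input, then for every $n\ge3$ the ring $R_n(D)$ has exactly one fixed point, and no copy of $v$ is active there.*
2. *If it halts, there is an integer $T\ge3$, at least its running time, such that the same conclusion holds whenever $T\nmid n$. When $T\mid n$, the ring has at least two fixed point supports, and one of them contains a copy of $v$.*

Thus no algorithm decides from $D$ whether all the rings $R_n(D)$ have a unique fixed point, or whether a given neuron is excluded from all their supports. Here $K$ varies with the input. It also follows that the first length at which uniqueness fails is not bounded by any computable function of $K$.

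### 4.3 Proofs of the universality theorems

We build a block of three layers that performs one instruction. Configurations are stored up to a scale factor, which absorbs the gain $\gamma$. Nondeterministic choices are stored in wires that the block expands, so any sequence of choices can be closed up around a loop. Finally, a flag silences the whole loop as soon as one block fails to perform an instruction exactly.

**Data wires.** There is a wire $u$, one wire for each state, and one wire for each stack. These *encode* a configuration at scale $u>0$ if the wire of the current state equals $u$, the other state wires vanish, and a stack $d_1d_2\cdots$ with top $d_1$ has wire $s=u\sum_kd_k4^{-k}$. Thus $s/u$ is $0$ for an empty stack, lies in $[\frac14,\frac12)$ for top $1$, and lies in $[\frac34,1)$ for top $3$.

An ordinary instruction acts linearly on encodings. It fixes $u$ and sets each state wire to $u$ or $0$. It pushes $d$ by $s\mapsto(s+du)/4$ and pops $d$ by $s\mapsto4s-du$.

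Each ordinary instruction gives two *moves*, namely this linear map multiplied by $1$ and by $\frac12$. The restart gives one move, which writes the start configuration at scale $z_0/16$.

We add one more data wire $e_k$ for each move $k$. Put $b_{jk}=1$ if $j=k$, and $b_{jk}=-1$ otherwise. Move $j$ sends $e_k$ to $8e_k-b_{jk}z_0$. In all, move $j$ assigns to each data wire $z$ a linear form $A_{j,z}$ with coefficients in $\frac1{16}\mathbb Z$.

**Tests.** A block reads $z_0$, the data wires and a *flag* $f$ from the last layer of the preceding block. The set $\mathcal L_j$ of *tests* of move $j$ consists of $256$ times each of the following forms:

- the flag $f$;
- $b_{jk}e_k$, for every move $k$;
- $z_0+2z$ and $z_0-2z$, for every data wire $z$;
- the wire of the source state;
- for each stack, $u/8-s$ if it must be empty, both $s-u/8$ and $5u/8-s$ if its top must be $1$, and $s-5u/8$ if its top must be $3$.

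On an encoding, the tests in the last two items are all positive exactly when the instruction applies. In that case they are all at least $32u$.

**The block of a letter.** Let $j$ range over the moves with this letter. The first layer has wires $\langle\ell\rangle$ and $\langle8\ell\rangle$ for each $\ell\in\mathcal L_j$, and wires $v_{j,z}=\langle A_{j,z}\rangle$. The second layer has wires

$$\phi_j=\Big\langle4\sum_{\ell\in\mathcal L_j}\Delta(\ell)\Big\rangle,\qquad o_{j,z}=\Big\langle v_{j,z}+\Lambda\sum_{\ell\in\mathcal L_j}\Delta(8\ell)\Big\rangle.$$

Write $r$ for the wire $z_0$ of the second layer. The third layer has the new flag and data wires

$$f'=\Big\langle\sum_j(r-\phi_j)\Big\rangle,\qquad z'=\Big\langle r+\sum_j(o_{j,z}-r)\Big\rangle.$$

We say that move $j$ *fires* if $\phi_j<r$. If no move fires, then $f'=0$.

**Lemma 4.4 (one block).** *For arbitrary inputs and levels:*

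*(a) If some test of $j$ is at most $0$, then $j$ does not fire and $o_{j,z}=r$ for all $z$.*

*(b) If $j$ fires, then all its tests are positive, no other move fires, and $z'=\langle\langle\langle A_{j,z}\rangle\rangle\rangle$ for all $z$.*

*(c) If all tests of $j$ are at least $2$, then $j$ fires and $f'=\langle r\rangle\ge1$.*

*Proof.* We use (9) throughout.

(a) Both sums of deficits are at least $1$. Since $v_{j,z}\ge-2g$, the arguments of $\phi_j$ and $o_{j,z}$ are at least $2$.

(b) The argument of $\phi_j$ is less than $2$. So each $\ell\in\mathcal L_j$ has $\Delta(\ell)<\frac12$, hence $\ell>\frac14$, hence $\Delta(8\ell)=0$. This gives $o_{j,z}=\langle v_{j,z}\rangle$. Also $e_j>0$, and every other move has the test $-256e_j$. Part (a) therefore applies to all other moves.

(c) Here $\phi_j=0$, so $j$ fires. By (b) it is the only move that does. ∎

**Lemma 4.5 (one loop).** *Consider the loop formed by the blocks of a word $\alpha_1\cdots\alpha_m$.*

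*(a) For each choice of levels, there is exactly one solution in which no move fires. These silent solutions form an $L$-Lipschitz family, with $L$ computable from the machine.*

*(b) In every other solution, exactly one move fires in each block, and the corresponding instructions form a closed run.*

*(c) For every closed run, there is a family all of whose solutions fire that run.*

*Proof.* (a) Suppose no move fires in some block. Its output flag is $0$, so Lemma 4.4(a) applies to every move of the next block. This propagates around the loop. Every block then has outputs $f'=0$ and $z'=\langle r\rangle$, and these outputs determine the other two layers. Conversely, these values form a solution. Each wire is obtained from the levels through at most three layers, which gives the Lipschitz bound.

(b) By the preceding argument, a move fires in every block. By Lemma 4.4(b), it is unique and its tests are positive. The tests $z_0\pm2z$ show that every data wire lies in $(-1,1)$. So (8) gives the exact equation

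$$z'=\gamma^3A_{j,z}\tag{10}$$

in each block, where $j$ is the move that fires.

Suppose the restart never fires. One turn around the loop then multiplies $u$ by $\gamma^{3m}2^{-k}$ for some integer $k$. By (7), this forces $u=0$ in every block. All state wires then vanish, which contradicts the test of the source state.

So the restart fires somewhere. Its output encodes the start configuration at a positive scale. Proceed around the loop from there. The tests show that each instruction applies to the encoded configuration, and (10) shows that its output encodes the next configuration. This is a closed run.

(c) We first choose a move for each instruction, independently of the levels. After a restart, put $\kappa=\gamma^3/16$, which lies in $[\frac1{16},\frac18)$. At an ordinary instruction, choose the factor $c\in\{1,\frac12\}$ for which $c\gamma^3\kappa$ stays in this interval, and update $\kappa$ to that value. Let $j_t$ be the move chosen for block $t$.

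Now take any levels. Encode each configuration at scale $u=\kappa z_0^*$, where $z_0^*$ is the wire $z_0$ read by the most recent restart. Then $\frac1{16}\le u\le\frac14$. Writing a superscript $t$ for the inputs of block $t$, define the remaining data wires by the cyclic system

$$e_k^t=\tfrac18\big(\gamma^{-3}e_k^{t+1}+b_{j_tk}\,z_0^t\big).$$

The right side is a contraction, so there is a unique solution, and it is continuous in the levels. It satisfies $|e_k^t|\le\frac27$, and hence $b_{j_tk}e_k^t\ge\frac18(1-\frac27)=\frac5{56}$. Set each output flag to $\langle r\rangle$.

These values satisfy (10), and every data wire has absolute value at most $\frac27$. Every test of $j_t$ is at least $2$. By Lemma 4.4 and (8), each block produces exactly the outputs we prescribed. This gives the family. ∎

*Proof of Theorem 4.2.* Place the loop for $\alpha$ over $\mathbb Z_{12m}$ and apply Proposition 3.5. The bounds $B$ and $L$ depend only on the machine. Each block occupies twelve positions. Its last layer has the same wires for every letter, so the twelve directional graphs entering these positions depend only on the letter of the block.

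Mark the neuron of each wire $\phi_j$, and label it by the instruction of $j$. It is active exactly when $j$ fires. The three assertions now follow from the three parts of Lemma 4.5. ∎

*Proof of Theorem 4.3.* Build a deterministic machine with one letter that simulates the Turing machine and, if it halts, empties both stacks and restarts. Insert five idle steps after each ordinary step. If the Turing machine does not halt, there is no closed run. Otherwise, let $T$ be the number of steps up to and including the first restart. Then $T\equiv1\pmod6$, and a closed run of length $m$ exists exactly when $T\mid m$.

To make all edges of the nerve alike, we interleave several copies of the circuit. For each $i\in\mathbb Z_n$ and $s\in\{1,2,3\}$, put a copy of layer $s$ of the block at position $i$. Its successor is layer $s+1\pmod 3$ at position $i+4$. In the construction of Proposition 3.5, every position now has the same units and weights, independently of $n$. So the resulting ring is $R_n(D)$ for a single computable graph $D$. Let $v$ be the label of the marked neuron of the restart.

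Each loop of this circuit has $n/\gcd(n,12)$ blocks. Since $T$ is coprime to $12$, this number is divisible by $T$ exactly when $n$ is. If there is no closed run of this length, every loop is silent. Proposition 3.5 then gives exactly one fixed point, with no active copy of $v$. If there is such a run, Lemma 4.5(c) gives a further fixed point, in which a copy of $v$ is active. ∎

## 5. Some applications to complexity

We now hold the clique size constant. By Proposition 2.4, each problem below takes polynomial time if the nerve is a DAG with bounded components.

**Theorem 5.1 (complexity for cycle nerves).** *Fix rational legal parameters. For every sufficiently large constant $K$, the following hold for rings $G$ of $K$-cliques, given together with their cover.*

1. *Deciding whether $|\operatorname{FP}(G)|>1$ is NP-complete.*
2. *Deciding whether a given neuron lies in some $\sigma\in\operatorname{FP}(G)$ is NP-complete.*
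3. *Finding an element of $\operatorname{FP}(G)$ is PPAD-complete.*

### 5.1 Locating the fixed points

*Proof of parts 1 and 2.* Both problems are in NP, since a proposed support can be checked by linear programming.

For hardness, fix a machine over $\{0,1,\square,\#\}$ whose only instruction with letter $\#$ is the restart. While reading bits, it stores them on a stack. While reading $\square$, it treats these bits as a Boolean formula, guesses an assignment and checks it. If the check succeeds, it empties its stacks and waits in the source state of the restart.

For a formula $\psi$ and a suitable $t$ polynomial in its length, the word $\psi\,\square^t\#$ has a closed run exactly when $\psi$ is satisfiable. Apply Theorem 4.2. For part 2, take the marked neuron of the restart. ∎

### 5.2 Finding one fixed point

We use the following result of Deligkas, Fearnley and Savani [5], which is their Theorem 3.6 in its constant-width form.

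**Theorem 5.2 (constant-width Brouwer [5]).** *Consider maps $C:[0,1]^2\to[0,1]^2$ given by arithmetic circuits with gates*

$$c\in[0,1],\qquad\min(x+y,1),\qquad[x-y]_+,\qquad\min(cx,1)\ \ (c\ge0),$$

*where the constants are rational. It is PPAD-hard to find $x$ with $\|C(x)-x\|\le\frac15$, even when the gates are arranged in levels of bounded size, each reading only the preceding level.*

Let $\operatorname{tr}(v)=[v]_+-[v-1]_+$, applied coordinatewise. A *step* is a map $x\mapsto\operatorname{tr}(Ax)$ on $[0,1]^d$, where $A$ is affine with coefficients in $\frac12\mathbb Z$. We require that in each coordinate of $A$ the absolute values of the coefficients, including the constant term, sum to at most $2$.

**Lemma 5.3 (normal form).** *For some constant $d$, it is PPAD-hard, given a composition $F$ of steps, to find $x\in[0,1]^d$ with $\|F(x)-x\|\le\frac1{10}$.*

*Proof.* Evaluate $C$ one gate at a time in a bounded number of registers, with input and output in the first two. Addition and subtraction are steps.

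Suppose $c\in[0,1)$ has binary digits $c_1,c_2,\dots$. Start from $y=0$ and perform $y\leftarrow(y+c_kx)/2$ for $k=s,\dots,1$. This computes $cx$ to within $2^{-s}$. A larger multiplier is such a $c$ followed by truncated doublings, and a constant gate is a multiple of $1$.

The circuit amplifies errors by a factor at most exponential in its size. So a polynomially large $s$ makes the first two coordinates of $F(x)$ agree with $C(x_1,x_2)$ to within $\frac1{10}$. Now apply Theorem 5.2. ∎

Our wires saturate at unknown levels, so they cannot apply $\operatorname{tr}$ directly. We use them to detect signs instead.

*Proof of Theorem 5.1, part 3.* The map $x\mapsto[Wx+\theta]_+$ sends the cube with sides $[0,\theta]$ into itself. It is given by a circuit of rational affine gates and maxima, and finding an exact fixed point of such a circuit is in PPAD [8].

For hardness, let $F$ consist of $m$ steps. We build one loop of $O(m^2)$ layers, with a bound $B$ that does not depend on $F$.

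*Reading the input.* The initial layer has wires $z_0,z_1,\dots,z_d$. Write $r$ for this $z_0$, and put $\xi_a=2z_a/r$. Then $\|\xi\|\le2\Lambda$. Each later layer has a *scale* $\kappa$, a rational number computed in advance. A wire *stores* $v$ if it equals $\kappa rv$.

The wires $\langle r/8\rangle$ and $\langle z_a/4\rangle$ store $1$ and $\xi_a$ at scale $\gamma/8$. Apply $w\mapsto\langle w/4\rangle$ to them until the scale is at most $\kappa_0=1/(100\Lambda)$. Nothing saturates here, because all wires lie in $[-2g,2]$ and $\gamma<2$. The scale now lies in $(\kappa_0/4,\kappa_0]$.

In each further layer, choose $c\in\{1,\frac12\}$ so that the new scale $c\gamma\kappa$ stays in this interval. The operation $w\mapsto\langle cw\rangle$ then copies a stored number. In the same way, a layer can form linear combinations of stored numbers with coefficients in $\frac12\mathbb Z$. These operations are exact whenever the result has absolute value at most $3\Lambda$.

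*Taking a positive part.* Suppose a wire stores $v$. Keep copying it, and let a second copy $s$ pass through $k$ layers of $s\mapsto\langle2s\rangle$. In the next layer form $e=\Delta(2s)$, and let $w$ be the wire of that layer which stores $v$. In the layer after that, form the difference of two wires

$$o=\langle cw+3e\rangle-\langle3e\rangle.$$

Put $\eta=2^{2-k}/\kappa_0$. There are three cases.

- If $v\le0$, then $e\ge1$. Both wires saturate at the upper level, so $o=0$.
- If $v\ge\eta$, then $s$ starts at $2^{-k}$ or more and ends at $1$ or more. So $e=0$ and $o$ stores $v$.
- If $0<v<\eta$, then $0\le o\le\gamma cw$, since the bracket is nondecreasing and $\gamma$-Lipschitz. So $o$ stores a number in $[0,v]$.

Thus $o$ stores $[v]_+$ to within $\eta$, whatever the levels are. We can therefore apply $\operatorname{tr}$ to within $2\eta$ in $k+O(1)$ layers.

*Closing the loop.* Apply $\operatorname{tr}$ to $\xi$, and then perform the $m$ steps. Each step is $2$-Lipschitz, so the error never exceeds $2^{m+2}\eta$. Choose $k=m+O(1)$ to make this at most $\frac1{100}$. All stored numbers then remain in the permitted range, and the last layer stores a vector $\widetilde F$ with

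$$\|\widetilde F-F(\operatorname{tr}\xi)\|\le\tfrac1{100}.$$

Let $\kappa$ be the scale of the last layer, and let $b$ be an integer nearest to $1/(2\gamma\kappa)$. Then $b$ is bounded by a constant, and $|2\gamma\kappa b-1|\le\gamma\kappa\le\frac1{100}$. Assign to $z_a$ the form that is $b$ times the wire storing $\widetilde F_a$. Before saturation its value is $(2\gamma\kappa b)(r/2)\widetilde F_a$, which has absolute value less than $r$. So it does not saturate.

Every solution therefore has $\xi=2\gamma\kappa b\,\widetilde F$, and hence $\|\xi-F(\operatorname{tr}\xi)\|<\frac1{10}$. Since $F$ takes values in $[0,1]^d$, the point $x=\operatorname{tr}\xi$ satisfies $\|x-F(x)\|<\frac1{10}$.

Finally, Proposition 3.5 turns the loop into a ring of $K$-cliques in polynomial time. From any element of $\operatorname{FP}(G)$, linear programming recovers a fixed point with that support. This yields a solution of the circuit, and so the point $x$. ∎

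## 6. Conclusion

The DAG and cycle nerve theorems have similar statements, but they leave very different amounts of room for improvement. With clique components, a DAG nerve determines $\operatorname{FP}(G)$. A cycle nerve allows the supports to record arbitrary computations. Unless P = NP, no graph rule that can be checked in polynomial time identifies exactly the neurons that take part in fixed points, even for rings of cliques of one large constant size. For a repeated directional graph and all ring lengths at once, no computable rule does so.

Our cliques are large, and we have not tried to minimize them. The graphs depend on $\delta/\varepsilon$, they use back edges, and we make no claim about the stability of their fixed points. It would be interesting to find the smallest $K$ for which Theorem 5.1 holds, and to decide whether rings of cliques without back edges are still universal.

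## References

1. E. Batziou, J. Fearnley, A. Ghosh, R. Savani. The complexity of sparse win-lose bimatrix games. arXiv:2602.18380, 2026.
2. V. Blondel, O. Bournez, P. Koiran, J. Tsitsiklis. The stability of saturated linear dynamical systems is undecidable. *J. Comput. System Sci.* 62, 2001.
3. V. Blondel, J. Cassaigne, C. Nichitiu. On the presence of periodic configurations in Turing machines and in counter machines. *Theoret. Comput. Sci.* 289, 2002.
4. C. Curto, J. Geneson, K. Morrison. Fixed points of competitive threshold-linear networks. *Neural Comput.* 31, 2019.
5. A. Deligkas, J. Fearnley, R. Savani. Path polymatrix games are PPAD-hard. arXiv:2002.12119. Conference version: Tree polymatrix games are PPAD-hard, ICALP 2020.
6. D. Egas Santander, S. Ebli, A. Patania, N. Sanderson, F. Burtscher, K. Morrison, C. Curto. Nerve theorems for fixed points of neural networks. arXiv:2102.11437, 2021.
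7. E. Elkind, L. A. Goldberg, P. W. Goldberg. Nash equilibria in graphical games on trees revisited. *ACM Conference on Electronic Commerce*, 2006.
8. K. Etessami, M. Yannakakis. On the complexity of Nash equilibria and other fixed points. *SIAM J. Comput.* 39, 2010.
9. J. Geneson. A six-neuron counterexample to the target-free clique conjecture. arXiv:2607.21396, 2026.
10. I. Gilboa, E. Zemel. Nash and correlated equilibria: some complexity considerations. *Games Econom. Behav.* 1, 1989.
11. K. Morrison, A. Degeratu, V. Itskov, C. Curto. Diversity of emergent dynamics in competitive threshold-linear networks. *SIAM J. Appl. Dyn. Syst.* 23, 2024.
12. C. Parmelee, J. Londono Alvarez, C. Curto, K. Morrison. Sequential attractors in combinatorial threshold-linear networks. *SIAM J. Appl. Dyn. Syst.* 21, 2022.
13. H. Siegelmann, E. Sontag. On the computational power of neural nets. *J. Comput. System Sci.* 50, 1995.
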